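\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\def\Id{\mathrm{Id}}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\EE{\mathbb{E}}
\def\He{\operatorname{He}}
\def\Re{\operatorname{Re}}
\def\retune{\texttt{ReTune}}

\title{Restarts versus backward passes:\\ optimal hypergradient rates at equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Restarted unrolling estimates a hypergradient by applying a layer many times and backpropagating through the last $K$ applications. We ask how accurate any adaptive, randomized method can be with $K$ backward passes, when forward passes are free but their number is bounded independently of the dimension. We work at an exact equilibrium of a differentiable layer, with loss gradient and parameter Jacobian of norm at most one. First, if the layer is only known to be $\omega$-contractive, the minimax error is exactly $\omega^K/(1-\omega^2)$. The worst-case guarantee of Davy, Brice\~no-Arias and Pustelnik can thus be improved by the factor $1+\omega$ and no more. Second, suppose that the numerical range of the state Jacobian lies in a known convex body $\Omega$, symmetric about the real axis and to the left of $1$. The minimax error is then of exact order $\rho^K$, where $\rho$ is the largest ratio $p/(1-c)$ over the discs of real centre $c$ and radius $p$ \emph{inscribed} in $\Omega$. Third, if one counts rounds of simultaneous passes, inscribed ellipses replace the discs, and we determine the minimax error within a factor $2$ for every such $\Omega$ and every $K\ge2$. A single short recursion attains both rates.
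\end{abstract}

\section{Introduction}
Many image reconstruction methods return the fixed point of a parametric layer, such as a forward-backward or Plug-and-Play (PnP) step. Training them requires the derivative of a loss through this fixed point. In practice the layer is evaluated many times, and only a few of these evaluations are backpropagated. This work determines how much the other evaluations can contribute to the derivative.

\noindent\textbf{Hypergradient at equilibrium -- }Let $\widehat x_\theta=\varphi(\widehat x_\theta,\theta)\in\RR^n$ and let $\mathcal L$ be the outer loss. We assume that $\varphi$ and $\mathcal L$ are differentiable at the equilibrium and set
\[
J=\partial_x\varphi(\widehat x_\theta,\theta),\qquad B=\partial_\theta\varphi(\widehat x_\theta,\theta),\qquad a=\nabla\mathcal L(\widehat x_\theta).
\]
When $\Id-J$ is invertible, the Deep Equilibrium hypergradient \cite{deq} is
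\begin{equation}\label{eq:g}
g=B^\top(\Id-J^\top)^{-1}a .
\end{equation}

\noindent\textbf{Depth and restarts -- }The \retune\ algorithm of Davy, Brice\~no-Arias and Pustelnik \cite{retune} runs a block of $K$ layers $T$ times and backpropagates through the last run. For identical layers, and under the assumptions of \cite{retune}, its output tends to $B^\top\sum_{k<K}(J^\top)^ka$ as $T\to\infty$. If $\|J\|\le\omega<1$ and $\|a\|,\|B\|\le1$, then \cite[Lemma~1]{retune} bounds the remaining error by
\begin{equation}\label{eq:retune}
\omega^K/(1-\omega),
\end{equation}
with equality for $J=\omega\Id$, $B=\Id$ and $\|a\|=1$. In this analysis the restarts serve only to locate $\widehat x_\theta$. They could also be run from perturbed inputs, so as to collect information on $J$. We ask how far \eqref{eq:retune} can be lowered by any use of them.

\noindent\textbf{State-of-the-art -- }Upper bounds for truncated and Jacobian-free backpropagation are given in \cite{shaban,grazzi,jfb,curse}. SHINE \cite{shine} recycles forward iterates to approximate the inverse in \eqref{eq:g}. For symmetric $J$, equilibrium propagation \cite{ep} obtains this inverse from perturbed forward runs alone. Its bias for nonsymmetric $J$ is studied in \cite{lz}.

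Equation \eqref{eq:g} is also a linear system. When the spectrum or the numerical range lies in $\Omega$, Chebyshev iteration is tuned to an ellipse \emph{containing} $\Omega$ \cite{manteuffel}, and the best rate of polynomials in $J^\top$ is given by the Green function of $\Omega$ \cite{eiermann}. Inscribed shapes give lower bounds for such methods \cite{azizian}. Products with both $J$ and $J^\top$ allow one to accelerate the symmetric part separately \cite{chenwei}. For general matrix-vector algorithms, lower bounds go back to Nemirovsky \cite{nem}. The closest work is that of Derezi\'nski, Epperly and Meyer \cite{dem}. They treat randomized algorithms in terms of the condition number, and show that algorithms with no access to the transpose need a number of products linear in $n$. We know of no earlier sharp result with separate budgets for the two kinds of products, nor of an exact two-sided rate for general $\Omega$.

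\noindent\textbf{Contributions and organization of the paper -- }Section~\ref{sec:basics} defines two costs: the number of backward passes, and the number of rounds of simultaneous passes. In both cases the total number of passes is bounded independently of $n$. Section~\ref{sec:main} considers a known convex body $\Omega$, symmetric about the real axis and to the left of $1$, that contains the numerical range of $J$. We prove that the optimal rate per backward pass is that of the worst disc inside $\Omega$, and the optimal rate per round is that of the worst ellipse inside $\Omega$.

Section~\ref{sec:appli} makes these rates explicit. For $\|J\|\le\omega$ and $\|J-J^\top\|\le2\varepsilon$, with $0<\varepsilon\le\omega<1$, they are as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
& \retune & optimal, per round & optimal, per backward pass\\
\midrule
rate & $\omega$ & $\dfrac{\omega+\varepsilon}{1+\sqrt{1-\omega^2+\varepsilon^2}}$ & $\dfrac{\varepsilon}{1-\omega+\varepsilon}$\\[3mm]
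$\omega=0.99$, $\varepsilon=0.01$ & $0.99$ & $0.876\ldots$ & $0.5$\\
\bottomrule
\end{tabular}
\end{center}
For $\varepsilon=\omega$, that is under contraction alone, the three rates coincide and we obtain the exact constant. We also give a rate independent of the measurement operator for PnP layers, provided that the step-size is small, $\Id-J$ is invertible, and the residual of the denoiser is angle-bounded.

\section{Basics of hypergradient estimation}\label{sec:basics}
Norms are Euclidean or spectral, and $\He H=(H+H^*)/2$ is the Hermitian part of $H$. We often use that $\He H\succeq\lambda\Id$ with $\lambda>0$ implies $\|H^{-1}\|\le1/\lambda$.

\subsection{From unrolled schemes to forward and backward passes}
\textbf{Methods -- }An instance is a real triple $(J,B,a)$ with $\|B\|\le1$ and $\|a\|\le1$. A method receives $a$ and the dimensions, and may request
\[
\text{a forward pass: }(v,w)\mapsto Jv+Bw,\qquad \text{a backward pass: }v\mapsto(J^\top v,B^\top v).
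\]
Its queries and its output $\widetilde g$ are arbitrary measurable functions of the previous answers and of a random seed. Its error is $(\EE\|\widetilde g-g\|^2)^{1/2}$.

A forward pass is a directional derivative of $\varphi$, hence a limit of differences of plain evaluations. For the linear layer $\varphi(x,\theta)=Jx+B\theta$, evaluating $\varphi$ at any point is exactly a forward pass, and backpropagating at any point is a backward pass. With $\theta=0$ and $\mathcal L(x)=\frac12\|x+a\|^2$, our lower bounds therefore cover methods that query the layer away from equilibrium, including \retune\ with any fixed $T$.

\noindent\textbf{Minimax errors -- }Let $\mathcal C$ be a class of square matrices of all sizes. Consider the methods whose total number of passes is bounded by a constant, which may be arbitrarily large but is the same for all instances. We take the infimum over these methods of the worst error over instances with $J\in\mathcal C$, and denote it by
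\begin{itemize}
\item $\mathcal E_K(\mathcal C)$ if at most $K$ backward passes are allowed;
\item $\mathcal R_K(\mathcal C)$ if at most $K$ rounds are allowed, a round being a set of passes of either kind chosen before any of their answers is seen.
\end{itemize}
Some bound on the total is needed, since forward passes on a basis reveal $J$ and $B$. The first cost is the budget $K$ of \cite{retune}; it is not a measure of running time or memory. The second cost measures sequential time.

\subsection{From Lipschitz constants to numerical ranges}
The numerical range of $J$ is $\{x^*Jx: x\in\CC^n,\ \|x\|=1\}$. Let $\mathcal C(\Omega)$ be the class of real matrices whose numerical range lies in $\Omega$.

\begin{assumption}\label{ass}
The set $\Omega\subset\CC$ is compact, convex, invariant under conjugation and has nonempty interior. Moreover $\Delta:=1-\max_{z\in\Omega}\Re z>0$.
\end{assumption}

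\noindent\textbf{Inscribed ellipses -- }For real $c,p,q$ with $p\ge|q|$, let
\[
E(c,p,q)=\{c+p\xi+q\bar\xi:|\xi|\le1\}.
\]
This is the filled ellipse with centre $c$, horizontal semi-axis $p+q$ and vertical semi-axis $p-q$. It is a disc when $q=0$. If $c+p+q<1$, we associate with it
\[
\gamma=\sqrt{(1-c)^2-4pq},\qquad \rho=\frac{2p}{1-c+\gamma}.
\]
For $p>0$ the function $t\mapsto c+p/t+qt$ decreases on $]0,1]$, and $\rho\in\,]0,1[$ satisfies
\begin{equation}\label{eq:rho}
c+p/\rho+q\rho=1,\qquad p/\rho-q\rho=\gamma .
\end{equation}
For a disc, $\gamma=1-c$ and $\rho=p/(1-c)$. We write $(\rho_{\rm d},\gamma_{\rm d})$ for the values of a disc maximizing $\rho$ among the discs $E(c,p,0)\subset\Omega$, and $(\rho_{\rm e},\gamma_{\rm e})$ for those of a maximizer among all $E(c,p,q)\subset\Omega$. Maximizers exist by compactness, and $0<\rho_{\rm d}\le\rho_{\rm e}<1$.

\section{Proposed algorithm and its optimality}\label{sec:main}
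\retune\ truncates the Taylor series of $(\Id-\zeta J^\top)^{-1}$. We replace $\Id-\zeta J^\top$ by another matrix function $G(\zeta)$ with three properties: (i) $G(0)$ does not involve $J^\top$; (ii) $G(\rho)=\Id-J^\top$; (iii) $\He G\succ0$ on the open unit disc. The Taylor series of $G^{-1}$ then converges at $\zeta=\rho$ with rate $\rho$. Expanding around a reference problem in this way is in the spirit of the Eyre--Milton scheme for composites \cite{em}. Extremal inscribed ellipses also occur in the pluripotential theory of convex bodies \cite{blm}. We use no result from either work.

\subsection{Algorithmic scheme}
Let $\rho\in\,]0,1[$. A \emph{certificate of rate $\rho$} for $J$ is a finite family $(\xi_j,\nu_j,h_j)\in\CC\times\CC\times\RR$ with $|\xi_j|=1$, invariant under conjugation, such that
\begin{equation}\label{eq:cert}
\sum_jh_j=1,\qquad\sum_j\nu_j=1,\qquad\sum_j\bar\nu_j\xi_j=\frac1\rho,
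\end{equation}
and
\begin{equation}\label{eq:P}
P_j:=h_j\Id-\tfrac12(\bar\nu_jJ+\nu_jJ^\top)\succeq0,\qquad \sum_jP_j=\Id-\He J\succ0 .
\end{equation}
The condition $P_j\succeq0$ says that $\Re(\bar\nu_jz)\le h_j$ on the numerical range. We set
\[
s_j=\frac{|\xi_j-\rho|^2}{1-\rho^2},\qquad\alpha=\sum_js_jh_j,\qquad\beta=\sum_js_j\nu_j,\qquad G_0=\alpha\Id-\beta J .
\]
Expanding $|\xi_j-\rho|^2$ and using \eqref{eq:cert} gives
\begin{equation}\label{eq:beta}
\beta=\frac{\rho(\rho-\chi)}{1-\rho^2},\qquad\text{where }\chi=\sum_j\nu_j\xi_j\in\RR .
\end{equation}

\begin{algorithm}[h]
\caption{Hypergradient with $K$ backward passes}\label{alg}
\textbf{Require:} a certificate of rate $\rho$, and $K\ge2$.\\[1mm]
$\begin{array}{l}
\text{Solve }G_0v_0=a\text{ and set }w_j=0\text{ for every }j.\\
\text{For }k=1,\dots,K-1\\
\left\lfloor\begin{array}{l}
w_j\leftarrow\bar\xi_j(w_j+v_{k-1})\text{ for every }j\\[1mm]
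\text{Solve }G_0v_k=J\big(\sum_js_j\bar\nu_jw_j\big)+J^\top\big(\sum_js_j\nu_jw_j\big)-2\sum_js_jh_jw_j
\end{array}\right.\\[4mm]
\text{Output: }\ \widetilde g=B^\top\Big(\sum_{k=0}^{K-2}\rho^kv_k+\dfrac{\rho^{K-1}}{1-\rho^2}\,v_{K-1}\Big)
\end{array}$
\end{algorithm}

The three sums over $j$ in Algorithm~\ref{alg} are real by conjugation symmetry. Each iteration uses one backward pass, and the output uses one more. The systems involve only $J$, so they are solved by forward passes, which play the role of the restarts. If $\beta=0$ there is nothing to solve, and the algorithm takes $K$ rounds of at most two passes.

\subsection{Theoretical analysis}
We first bound the error for a given certificate. We then construct certificates from inscribed discs and ellipses, and finally prove a lower bound for all methods.

\subsubsection{Error of the scheme}
\begin{theorem}\label{th:upper}
Given a certificate of rate $\rho$ for $J$ and $K\ge2$, the matrix $G_0$ is invertible and Algorithm~\ref{alg} satisfies
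\begin{equation}\label{eq:upper}
\|\widetilde g-g\|\le\frac{2\rho^K}{1-\rho^2}\,\|G_0^{-1}\|\,\|B\|\,\|a\| .
\end{equation}
Set $\Gamma=2\|G_0^{-1}\|/(1-\rho)$ and $\Gamma'=2\|G_0\|/(1-\rho)$. If each system is solved with relative residual at most $\eta\le1/(2\Gamma\Gamma')$, the output changes by at most $4\eta\Gamma^2\Gamma'\|B\|\|a\|/(1-\rho^2)$.
\end{theorem}
\noindent As in \cite[Theorem~2]{retune}, one term is controlled by $K$ and the other by the number of forward passes.
\begin{proof}
For $|\zeta|<1$ define
\[
G(\zeta)=\sum_js_j\frac{\xi_j+\zeta}{\xi_j-\zeta}\,P_j+\frac\beta2(J^\top-J).
\]
At the origin, $G(0)=\alpha\Id-\frac\beta2(J+J^\top)+\frac\beta2(J^\top-J)=G_0$. The other Taylor coefficients are $G_l=2\sum_js_j\bar\xi_j^{\,l}P_j$ for $l\ge1$. At $\zeta=\rho$, the coefficient of $P_j$ is
\[
\sigma_j=\frac{(\xi_j+\rho)(\bar\xi_j-\rho)}{1-\rho^2}=1+\frac{\rho(\bar\xi_j-\xi_j)}{1-\rho^2}.
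\]
Conjugation symmetry, \eqref{eq:cert} and \eqref{eq:beta} give
\[
\sum_j\sigma_jh_j=1,\qquad\sum_j\sigma_j\bar\nu_j=1+\frac{\rho\chi-1}{1-\rho^2}=-\beta,\qquad\sum_j\sigma_j\nu_j=1+\frac{1-\rho\chi}{1-\rho^2}=2+\beta .
\]
Hence $G(\rho)=\Id+\frac\beta2J-(1+\frac\beta2)J^\top+\frac\beta2(J^\top-J)=\Id-J^\top$. Finally, by \eqref{eq:P},
\[
\He G(\zeta)=\sum_js_j\frac{1-|\zeta|^2}{|\xi_j-\zeta|^2}\,P_j\succ0 .
\]
So $C(\zeta)=G(\zeta)^{-1}=\sum_kC_k\zeta^k$ is analytic in the unit disc, and $\He C=C^*(\He G)C\succeq0$.

At iteration $k$ we have $w_j=\sum_{l=1}^k\bar\xi_j^{\,l}v_{k-l}$, so the system reads $G_0v_k=-\sum_{l=1}^kG_lv_{k-l}$. Therefore $v_k=C_ka$. Since $g=B^\top C(\rho)a$, we get $g-\widetilde g=B^\top\sum_k\phi_kC_ka$, where $\phi_k$ are the Taylor coefficients of
\[
\phi(\zeta)=\frac{(\rho\zeta)^{K-1}}{1-\rho\zeta}-\frac{(\rho\zeta)^{K-1}}{1-\rho^2}=\frac{\rho^K}{1-\rho^2}\,\zeta^{K-1}\,\frac{\zeta-\rho}{1-\rho\zeta}.
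\]
This function vanishes at $0$ and has modulus $\rho^K/(1-\rho^2)$ on the unit circle. Lemma~\ref{lem:herglotz} of the Appendix yields \eqref{eq:upper}.

Now let $v'_k$ be inexact iterates, with residuals $r_k$, and write $|v|=\sum_{k<K}\rho^k\|v_k\|$. Lemma~\ref{lem:herglotz} gives $\sum_k\rho^k\|C_k\|\le\Gamma$ and $\sum_k\rho^k\|G_k\|\le\Gamma'$. As $v'_k-v_k=\sum_{l\le k}C_lr_{k-l}$, we have
\[
|v|\le\Gamma\|a\|,\qquad|v'-v|\le\Gamma|r|,\qquad|r|\le\eta\big(\|a\|+\Gamma'|v'|\big).
\]
It follows that $|v'-v|\le2\eta\Gamma(1+\Gamma\Gamma')\|a\|\le4\eta\Gamma^2\Gamma'\|a\|$. The output changes by at most $\|B\|\,|v'-v|/(1-\rho^2)$.
\end{proof}

\subsubsection{Existence of certificates}
The certificates are the Lagrange multipliers at the points where the extremal disc or ellipse touches the boundary of $\Omega$.
\begin{lemma}\label{lem:cert}
Under Assumption~\ref{ass}, there is a certificate of rate $\rho_{\rm d}$ valid for all $J\in\mathcal C(\Omega)$. There is also one of rate $\rho_{\rm e}$, for which $G_0=\gamma_{\rm e}\Id$.
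\end{lemma}
\begin{proof}
Let $\rho=\rho_{\rm e}$ and $h(\nu)=\max_{z\in\Omega}\Re(\bar\nu z)$. Consider the convex program
\begin{equation}\label{eq:lp}
\max_{(c,p,q)\in\RR^3}\ c+p/\rho+q\rho\quad\text{subject to}\quad\Re\big(\bar\nu(c+p\xi+q\bar\xi)\big)\le h(\nu)\ \text{ for all }|\nu|=|\xi|=1 .
\end{equation}
The constraint says that the ellipse with centre $c$ and semi-axes $|p\pm q|$ lies in $\Omega$. The objective is increasing in $p+q$ and in $p-q$, so one may restrict attention to $p\ge|q|$. By \eqref{eq:rho} and the maximality of $\rho$, the value of \eqref{eq:lp} is $1$, attained at the extremal ellipse $(c,p,q)$.

A real interior point of $\Omega$, with $p=q=0$, satisfies all constraints strictly, and their index set is compact. By the Karush--Kuhn--Tucker theorem there are finitely many active pairs $(\xi_j,\nu_j)$ and positive multipliers, which we absorb into the $\nu_j$, such that
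\[
(1,\,1/\rho,\,\rho)=\sum_j\Re\big(\bar\nu_j,\ \bar\nu_j\xi_j,\ \bar\nu_j\bar\xi_j\big).
\]
Put $h_j=h(\nu_j)$. Summing the active constraints gives $\sum_jh_j=c+p/\rho+q\rho=1$. Replace each triple by the two triples $(\xi_j,\nu_j/2,h_j/2)$ and $(\bar\xi_j,\bar\nu_j/2,h_j/2)$, which are still active. Then \eqref{eq:cert} holds and $\chi=\rho$, so $\beta=0$. Condition \eqref{eq:P} follows from the definition of $h$ and from $\Id-\He J\succeq\Delta\Id$.

It remains to compute $\alpha$. Since its constraint is active, $\xi_j$ maximizes $c\Re\nu_j+\Re((p\nu_j+q\bar\nu_j)\bar\xi)$ over $|\xi|=1$, with value $h_j$. Thus $(h_j-c\Re\nu_j)\xi_j=p\nu_j+q\bar\nu_j$. Summing over $j$ gives $\sum_jh_j\xi_j=\frac c2(1/\rho+\rho)+p+q$. By \eqref{eq:rho},
\[
(1-\rho^2)\alpha=1+\rho^2-2\rho\sum_jh_j\xi_j=(1+\rho^2)(p/\rho+q\rho)-2\rho(p+q)=(1-\rho^2)\gamma_{\rm e}.
\]

For $\rho=\rho_{\rm d}$, we use \eqref{eq:lp} with $q$ fixed to $0$. The same argument gives \eqref{eq:cert} and \eqref{eq:P}, without the relation $\chi=\rho$.
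\end{proof}

\subsubsection{Lower bound for all methods}
\begin{theorem}\label{th:lower}
Let $p>0$, $p\ge|q|$ and $c+p+q<1$, with $\rho,\gamma$ as in \eqref{eq:rho}. Let $\mathcal H$ be the class of matrices $c\,\Id+pS^\top+qS$ with $S$ real and $\|S\|\le1$. For every $K\ge1$,
\[
\mathcal R_K(\mathcal H)\ge\frac{\rho^K}{\gamma(1-\rho^2)} .
\]
If $q=0$, the same bound holds for $\mathcal E_K(\mathcal H)$, even if $o(n)$ forward passes are allowed in dimension $n$.
\end{theorem}
\noindent The hard instance is a chain of unknown rotations. When $q=0$, a backward pass advances by one link, while a forward pass moves in the opposite direction.
\begin{proof}
Fix $N>K$ and split $\RR^n$ into blocks $\RR^m$ indexed by $-N,\dots,N$. Define $(Sx)_i=U_ix_{i-1}$ for $i>-N$, and $(Sx)_{-N}=0$. Here $U_1,\dots,U_{K+1}$ are independent Haar orthogonal matrices, and the other $U_i$ equal $\Id$. Let $e_{-N}$ carry a fixed unit vector $e$ in block $-N$, and let $e_i=Se_{i-1}$. Take
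\[
J^\top=c\,\Id+pS+qS^\top,\qquad B^\top=S,\qquad a=\sqrt{1-\rho^2}\,\sum_{i=0}^N\rho^ie_{-i}.
\]
The vector $a$ is deterministic and $\|a\|\le1$. On the span of the orthonormal vectors $e_i$, the matrices $S$ and $S^\top$ act as truncated shifts. Hence
\[
(\Id-J^\top)^{-1}a=\sum_iu_i^Ne_i,\qquad g=\sum_{i<N}u_i^Ne_{i+1},
\]
with coefficients $u_i^N$ that depend neither on $m$ nor on the rotations.

The vector $u^N$ is the Galerkin approximation of the solution $u$ of the corresponding equation on $\ell^2(\mathbb Z)$. That operator is bounded and its Hermitian part is at least $1-c-p-q>0$, so $u^N\to u$ in $\ell^2$ by C\'ea's lemma. By \eqref{eq:rho}, its symbol is
\[
1-c-p\zeta-q/\zeta=\frac p\rho\,(1-\rho\zeta)\Big(1-\frac{q\rho}{p\zeta}\Big),\qquad |q\rho/p|<1 .
\]
For $k\ge0$, the coefficient of $\zeta^k$ in its inverse is $\frac\rho p\sum_{l\ge0}\rho^{k+l}(q\rho/p)^l=\rho^k/\gamma$. Thus $u_i=\rho^i/(\gamma\sqrt{1-\rho^2})$ for $i\ge0$, and
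\begin{equation}\label{eq:tail}
\lim_{N\to\infty}\sum_{i=K}^{N-1}(u_i^N)^2=\frac{\rho^{2K}}{\gamma^2(1-\rho^2)^2}.
\end{equation}

Fix the seed of a method. Each pass can be simulated by one product with $S$ and one with $S^\top$. With $K$ rounds, the products with $S$ come in $K$ batches. If $q=0$, a forward pass needs only $S^\top$, so $K$ backward passes amount to $K$ products with $S$. In both cases Lemma~\ref{lem:haar} of the Appendix applies to the transcript $\mathcal F$ of the simulation. It gives
\[
\EE\big\|\EE[U_{K+1}\cdots U_1e\mid\mathcal F]\big\|^2\le\delta_m,\qquad\text{with }\delta_m\to0\text{ as }m\to\infty,
\]
uniformly in the seed. When $q=0$ this remains true with $o(n)=o(m)$ forward passes.

For $i\ge K$, block $i+1$ of $g$ is $u_i^NU_{K+1}\cdots U_1e$. The conditional mean minimizes the squared error, so
\[
\EE\|\widetilde g-g\|^2\ge(1-\delta_m)\sum_{i=K}^{N-1}(u_i^N)^2 .
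\]
After averaging over the seed, some fixed choice of the rotations satisfies the same inequality. Let $m\to\infty$, then $N\to\infty$, and use \eqref{eq:tail}.
\end{proof}

\subsection{Optimal approximation error}
We can now state the main result.
\begin{theorem}\label{th:main}
Under Assumption~\ref{ass}, for every $K\ge2$,
\begin{align}
\frac{\rho_{\rm d}^K}{\gamma_{\rm d}(1-\rho_{\rm d}^2)}&\le\mathcal E_K(\mathcal C(\Omega))\le\frac{2\rho_{\rm d}^K}{\Delta(1-\rho_{\rm d})^2},\label{eq:disc}\\
\frac{\rho_{\rm e}^K}{\gamma_{\rm e}(1-\rho_{\rm e}^2)}&\le\mathcal R_K(\mathcal C(\Omega))\le\frac{2\rho_{\rm e}^K}{\gamma_{\rm e}(1-\rho_{\rm e}^2)}.\label{eq:ell}
\end{align}
\end{theorem}
\noindent Thus the whole class $\mathcal C(\Omega)$, non-normal matrices included, has the same optimal rate as one disc, or one ellipse, inside $\Omega$.
\begin{proof}
For a unit vector $x$, we have $x^*(c\,\Id+pS^\top+qS)x=c+p\xi+q\bar\xi$ with $\xi=x^*S^\top x$. So $\mathcal H\subset\mathcal C(\Omega)$ whenever $E(c,p,q)\subset\Omega$, and Theorem~\ref{th:lower} gives both lower bounds. The upper bound in \eqref{eq:ell} follows from Theorem~\ref{th:upper} and Lemma~\ref{lem:cert}.

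For \eqref{eq:disc}, let $\rho=\rho_{\rm d}$. Since $s_j\ge\frac{1-\rho}{1+\rho}$,
\[
\He G_0=\sum_js_jP_j\succeq\lambda\Id,\qquad\lambda=\frac{1-\rho}{1+\rho}\,\Delta ,
\]
and \eqref{eq:upper} gives the stated bound for exact solves. Moreover $\|J\|\le2\max_\Omega|z|$, so $\|G_0\|\le\Lambda$ for a constant $\Lambda$ depending only on $\Omega$. Richardson iteration with step $\lambda/\Lambda^2$ uses one forward pass per step and multiplies the norm of the residual by at most $(1-\lambda^2/\Lambda^2)^{1/2}$. Any relative residual $\eta$ is thus reached with a number of passes independent of the instance. We conclude by letting $\eta\to0$ in Theorem~\ref{th:upper}.
\end{proof}

The rate $\rho$ of an ellipse $E$ equals $e^{-\mathcal G_E(1)}$, where $\mathcal G_E$ is the Green function of its complement with pole at infinity. The best rate of polynomials in $J^\top$ alone is $e^{-\mathcal G_\Omega(1)}$ \cite{eiermann}. By the maximum principle, $\mathcal G_E(1)>\mathcal G_\Omega(1)$ when $E\subsetneq\Omega$. One forward pass per round therefore strictly improves on these polynomial methods unless $\Omega$ is an ellipse.

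\section{Applications}\label{sec:appli}
\subsection{Contractive layers}
We first assume only contraction, as in \cite{retune}. The hard instances are linear layers, so they also satisfy the smoothness condition \cite[Assumption~2]{retune}.
\begin{corollary}
Let $0<\omega<1$ and $\mathcal C=\{J:\|J\|\le\omega\}$. For every $K\ge1$,
\[
\mathcal E_K(\mathcal C)=\mathcal R_K(\mathcal C)=\frac{\omega^K}{1-\omega^2}.
\]
\end{corollary}
\noindent Hence \eqref{eq:retune} is optimal up to the factor $1+\omega$, and $o(n)$ forward passes bring no worst-case gain. The optimal method only reweights the last term of \retune. Its polynomial is the classical best approximation of $1/(1-z)$ on a disc \cite{alper}.
\begin{proof}
The lower bounds are Theorem~\ref{th:lower} with $(c,p,q)=(0,\omega,0)$. With $K$ backward passes we can form $\widetilde g=B^\top\big(\sum_{k\le K-2}(J^\top)^k+(J^\top)^{K-1}/(1-\omega^2)\big)a$. For $u=(\Id-J^\top)^{-1}a$,
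\[
g-\widetilde g=\frac{B^\top(J^\top)^{K-1}(J^\top u-\omega^2u)}{1-\omega^2}.
\]
We conclude with $\omega^2\|a\|^2-\|J^\top u-\omega^2u\|^2=(1-\omega^2)(\omega^2\|u\|^2-\|J^\top u\|^2)\ge0$.
\end{proof}

\subsection{Nearly symmetric layers}
\begin{corollary}
Let $0<\varepsilon\le\omega<1$ and $\mathcal C=\{J:\|J\|\le\omega,\ \|J-J^\top\|\le2\varepsilon\}$. For $K\ge2$,
\[
\frac{\rho^K}{2(1-\omega)}\le\mathcal E_K(\mathcal C)\le\frac{2\rho^K}{1-\omega},\qquad\rho=\frac{\varepsilon}{1-\omega+\varepsilon}.
\]
Moreover $\mathcal R_K(\mathcal C)$ obeys the bounds \eqref{eq:ell} with $\gamma_{\rm e}=\sqrt{1-\omega^2+\varepsilon^2}$ and $\rho_{\rm e}=(\omega+\varepsilon)/(1+\gamma_{\rm e})$.
\end{corollary}
\begin{proof}
The class $\mathcal H$ is contained in $\mathcal C$ for $(c,p,q)=(\omega-\varepsilon,\varepsilon,0)$ and for $(c,p,q)=(0,\frac{\omega+\varepsilon}2,\frac{\omega-\varepsilon}2)$. In the first case $\gamma(1-\rho^2)=(1-\omega)(1+\rho)$. Theorem~\ref{th:lower} gives both lower bounds.

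Next, $\mathcal C\subset\mathcal C(\Omega)$ for the rectangle $\Omega=[-\omega,\omega]+\mathrm i[-\varepsilon,\varepsilon]$. For $0<t<1$,
\[
c+p/t+qt=(c+p+q)+(p+q)\frac{(1-t)^2}{2t}+(p-q)\frac{1-t^2}{2t}.
\]
The second triple above maximizes all three terms among the ellipses in $\Omega$. It is therefore extremal, and \eqref{eq:ell} bounds $\mathcal R_K$. For $\mathcal E_K$, the three triples
\[
(1,1,\omega),\qquad\Big(\pm\mathrm i,\ \pm\mathrm i\,\frac{1-\omega}{2\varepsilon},\ \frac{1-\omega}2\Big)
\]
form a certificate of rate $\rho$, with $\beta=\frac{1-\rho}{1+\rho}$ and $\alpha=\beta\omega+\frac{1+\rho^2}{1-\rho^2}(1-\omega)$. Insert $\|G_0^{-1}\|\le1/(\alpha-\beta\omega)$ into \eqref{eq:upper}. Since $\alpha\ge\beta$, running $T$ steps of $v\leftarrow(\beta Jv+b)/\alpha$ from $v=0$ solves $G_0v=b$ with relative residual at most $\omega^T$. Let $T\to\infty$.
\end{proof}

\subsection{Plug-and-Play layers without strong convexity}
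Consider $\varphi(x,\theta)=\mathrm D_\theta(x-\tau A^\top(Ax-y))$, where $A$ need not be injective. Let $D$ be the Jacobian of the denoiser at equilibrium. Then $J=DM$ with $M=\Id-\tau A^\top A$.
\begin{corollary}
Suppose that $\tau>0$, that $\tau\|A\|^2<1$ and that $\Id-J$ is invertible. Suppose also that the numerical range of $\Id-D$ lies in the closed sector $|\arg z|\le\vartheta$, with $0<\vartheta<\pi/2$. For $K\ge2$, there is an estimate using $K$ backward passes and exact forward solves such that
\[
\|\widetilde g-g\|\le\frac{2\sin^K\vartheta}{(1-\tau\|A\|^2)\cos^2\vartheta}\,\|(\Id-J)^{-1}\|\,\|B\|\,\|a\| .
\]
Under these assumptions, no method with $o(n)$ forward passes can guarantee a rate smaller than $\sin\vartheta$.
\end{corollary}
\begin{proof}
The triple $\widetilde J=M^{1/2}JM^{-1/2}$, $\widetilde B=M^{1/2}B$, $\widetilde a=M^{-1/2}a$ has the same hypergradient. The numerical range of
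\[
\Id-\widetilde J=(\Id-M)+M^{1/2}(\Id-D)M^{1/2}
\]
lies in the same sector. Take $\rho=\sin\vartheta$, $\xi_\pm=\sin\vartheta\pm\mathrm i\cos\vartheta$, $\nu_\pm=\xi_\pm/(2\rho)$ and $h_\pm=1/2$. Then \eqref{eq:cert} holds and $P_\pm=\He(\bar\xi_\pm(\Id-\widetilde J))/(2\rho)\succeq0$. The invertible matrix $\Id-\widetilde J$ is a linear combination of $P_+$ and $P_-$, so they have no common null vector and $P_++P_-\succ0$. This is a certificate with $s_\pm=1$ and $G_0=\Id-\widetilde J$.

Apply \eqref{eq:upper}. We have $\|\widetilde B\|\le\|B\|$, and the change of variables multiplies each of $\|a\|$ and $\|(\Id-J)^{-1}\|$ by at most $(1-\tau\|A\|^2)^{-1/2}$. For the last claim, take $A=0$ and apply Theorem~\ref{th:lower} with $(c,p,q)=(0,\sin\vartheta,0)$. These instances satisfy the sector condition and $\|(\Id-J)^{-1}\|\le1/(1-\sin\vartheta)$.
\end{proof}
No square root has to be computed: in the variables $M^{1/2}v_k$, Algorithm~\ref{alg} uses $J^\top$ as it stands and $MD$ in place of $J$.

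\section{Conclusion}
We have determined the optimal rate at which a hypergradient can be approximated at a differentiable equilibrium, in the high-dimensional worst case. Under contraction alone, \retune\ is optimal up to the factor $1+\omega$, and restarts cannot replace backward passes. When the numerical range lies in a set satisfying Assumption~\ref{ass}, the optimal rate is that of an inscribed disc or ellipse, depending on which cost is counted. For nearly symmetric layers it can be much smaller than $\omega$.

\noindent\textbf{Future work.} Algorithm~\ref{alg} needs a set containing the numerical range, and we have not tested it on trained denoisers. A version that adapts to an unknown set would be useful. The exact rate for a prescribed ratio of sequential forward passes to backward passes also remains open.

\section{Appendix}
The first lemma is a matrix form of Carath\'eodory's coefficient inequality.
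\begin{lemma}\label{lem:herglotz}
Let $H(\zeta)=\sum_kH_k\zeta^k$ be analytic in the unit disc with $\He H\succeq0$. Then $\|H_k\|\le2\|H_0\|$ for all $k$. If $\phi(\zeta)=\sum_{k\ge1}\phi_k\zeta^k$ has absolutely summable coefficients, then
\[
\Big\|\sum_{k\ge1}\phi_kH_k\Big\|\le2\|H_0\|\max_{|\xi|=1}|\phi(\xi)| .
\]
\end{lemma}
\begin{proof}
Fix $0<t<1$, let $Q(\xi)=\He H(t\xi)\succeq0$, and integrate against the uniform probability on the unit circle. Then $\int Q=\He H_0$ and $\sum_{k\ge1}\phi_kt^kH_k=2\int\phi(\bar\xi)Q(\xi)$. For unit vectors $x,y$, the Cauchy--Schwarz inequality gives
\[
\int|y^*Qx|\le\Big(\int x^*Qx\Big)^{1/2}\Big(\int y^*Qy\Big)^{1/2}\le\|H_0\| .
\]
Let $t\to1$, first for monomials and then for general $\phi$ by dominated convergence.
\end{proof}

The second lemma rests on the standard fact that the unexplored part of a Haar matrix remains Haar distributed; see \cite{dem} for this technique. Let $U_1,\dots,U_{K+1}$ be independent Haar orthogonal $m\times m$ matrices. Given vectors $(y_i)_i$, a \emph{direct} query returns $(U_iy_i)_i$ and a \emph{transposed} query returns $(U_i^\top y_i)_i$. These correspond to products with $S$ and $S^\top$.

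\begin{lemma}\label{lem:haar}
Consider a deterministic adaptive procedure making at most $r<m$ queries, of which at most $r_+$ are direct. Suppose that the direct queries form at most $K$ batches, each chosen before any of its answers is seen. If $\mathcal F$ is the transcript and $e$ is a fixed unit vector, then
\[
\EE\big\|\EE[U_{K+1}\cdots U_1e\mid\mathcal F]\big\|^2\le\frac{(K+1)(r_++1)\,r}{m-r}.
\]
\end{lemma}
\begin{proof}
Reveal the answers one matrix-vector product at a time. Within a batch, reveal all products with $U_{K+1}$ first, then those with $U_K$, and so on. At any moment $U_i$ is known on a subspace $X_i$ of dimension at most $r$. Let $V_i=U_i\Pi_i$, where $\Pi_i$ is the orthogonal projection onto $X_i$.

By induction and Haar invariance, the $U_i$ are independent given the past, and $U_i$ restricted to $X_i^\perp$ is a uniformly distributed isometry onto $(U_iX_i)^\perp$. Hence the conditional mean of $U_j\cdots U_1e$ is $\pi_j=V_j\cdots V_1e$, with $\pi_0=e$. Each $\pi_j$ is a martingale, and $\|\pi_{j+1}\|\le\|\pi_j\|\le1$.

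A product with $U_i$ or $U_i^\top$ does not affect $\pi_j$ if $i>j$. We remove from each queried vector its component whose image is already known, discard the query if nothing remains, and otherwise normalize it to a unit vector $y$. We need two estimates.
\begin{enumerate}
\item A product $w=U_i^\top y$ with $i\le j$. Then $w$ is uniform on the unit sphere of $X_i^\perp$, and $V_i$ becomes $V_i+yw^\top$. The increment of $\pi_j$ has norm at most $|w^\top\pi_{i-1}|$, so its conditional second moment is at most $1/(m-r)$.
\item A product $w=U_iy$ with $i<j$. Then $w$ is uniform on the unit sphere of $(U_iX_i)^\perp$, and $V_i$ becomes $V_i+wy^\top$. The increment of $\pi_j$ has norm at most $\|\Pi_{i+1}w\|$, so its conditional second moment is at most $r/(m-r)$.
\end{enumerate}

We follow $\|\pi_j\|^2$ along a moving index $j$. Initially $j=1$ and $\pi_1=0$. During the $k$-th batch, we move $j$ from $k$ to $k+1$ just after the products with $U_{k+1}$ have been revealed. This move does not increase $\|\pi_j\|$. By the chosen order, a direct product with $U_i$ is never revealed while $j=i$, so the two estimates cover all remaining cases. By the martingale property, each product raises $\|\pi_j\|^2$ in conditional mean by the second moment of its increment. There are at most $(K+1)r$ products of the first kind and $(K+1)r_+$ of the second. At the end $j\le K+1$, and therefore
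\[
\EE\|\pi_{K+1}\|^2\le\EE\|\pi_j\|^2\le\frac{(K+1)(r+r_+r)}{m-r}.\qedhere
\]
\end{proof}

\end{document}
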